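# An Asymptotically Optimal Kernel of TOP Dimension from Smooth Probabilistic Models

Claude

*Autonomous unpublished manuscript*

**Tsuda, Kawanabe, Rätsch, Sonnenburg, and Müller (2002) introduced the TOP kernel and judged a feature extractor by the error of the best linear classifier built on it. We determine how far this error can be reduced without adding features. Consider a smooth, correctly specified model with a free class prior and a compact, nondegenerate decision boundary. Every measurable extractor that is learned from $n$ samples and has as many features as TOP incurs a local asymptotic minimax excess error of at least $C^*/n^2$, where $C^*$ is an explicit curvature integral. A corrected TOP kernel attains this bound. The constants of the TOP and Fisher kernels can both exceed $C^*$ by an arbitrarily large factor.**

## 1 Introduction

A probabilistic model with an estimated parameter $\hat\theta$ can supply features to a linear classifier. The Fisher kernel (FK; Jaakkola & Haussler, 1999) takes the gradient of the marginal log-likelihood. The TOP kernel (Tsuda et al., 2002) takes the posterior log-odds and its gradient. Tsuda et al. showed that the best linear classifier on TOP features is within $O_p(n^{-1})$ of the Bayes error, and they suggested exploring the whole family of model-dependent feature extractors. Their analysis leaves open whether another member of this family makes better use of the same number of features.

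When the log-odds crosses zero transversally, the usual margin argument (Audibert & Tsybakov, 2007) squares their rate to $n^{-2}$. This article finds the best possible coefficient of $n^{-2}$. Under the assumptions of section 2, we prove a lower bound for all extractors of TOP dimension and construct one that attains it. The competing extractors may depend on the whole sample and may be discontinuous. The result is an analog for feature extraction of the efficiency bound for estimation (Hájek, 1972). TOP misses the bound unless two pointwise identities hold on the decision boundary, and section 6 shows that it can miss by any factor.

Earlier work has addressed related questions. Tsuda, Akaho, Kawanabe, and Müller (2004) studied realizability and learning curves for the FK. Lower bounds on the number of features are known for exact representation of Bayesian network classifiers (Nakamura, Schmitt, Schmitt, & Simon, 2005) and for approximate representation of general classes (Kamath, Montasser, & Srebro, 2020). They do not determine the error at a given dimension. The closest exact constant we know is due to Han, Zhang, Zhang, and Yan (2026), who let a pilot sample choose an affine estimator of a gaussian mean on a manifold. Their optimal rule, like ours, has a mean curvature correction. Their loss is quadratic, however, whereas classification error sees only signs.

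The main step in our proof is to show that nearly correct signs force the features to be a small perturbation of the TOP features, up to a projective map. This is related to the rigidity of order types (Goaoc, Hubard, de Joannis de Verclos, Sereni, & Volec, 2018; Goaoc & Padrol, 2025). Here the configurations may have empty interior, and the cost of the perturbation must be computed exactly.

## 2 Performance Measure

Let $\mathcal X$ be $\mathbb R^d$ or another Riemannian manifold. Let $p(x,y\mid\theta)$, $y=\pm1$, be a positive density, smooth in $(x,\theta)$, with $\theta$ in an open subset of $\mathbb R^p$. The posterior log-odds is
$$v(x,\theta)=\log p(x,+1\mid\theta)-\log p(x,-1\mid\theta).$$
We suppose that $v$ depends on $\theta$ only through $\vartheta=(\theta_1,\dots,\theta_r)$, where $2\le r\le p$, and that $\partial_{\theta_1}v=1$. The latter expresses that the class prior is free. Write $g=\nabla_\vartheta v$ and $H=\nabla^2_\vartheta v$.

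The TOP feature vector is $(v,g)$ at $\hat\theta$. Since $g_1=1$ duplicates the bias, TOP has $r$ features. We call $r$ the *TOP dimension*.

For measurable $f:\mathcal X\to\mathbb R^r$, let $\mathcal E(f,\theta)$ be the infimum over $w,b$ of the error of $\operatorname{sign}(w\cdot f(x)+b)$ under $\theta$, minus the Bayes error. A zero score is assigned to class $-1$. This is the measure $R(f)-L^*$ of Tsuda et al. (2002).

An *extractor* is a sequence of such maps $\hat f_n$, jointly measurable in $x$, in $n$ independent labeled samples, and possibly in a random seed. Its constant at $\theta_0$ is
$$C(\hat f)=\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{\|\theta-\theta_0\|\le K/\sqrt n}E_\theta\min\{K,\;n^2\mathcal E(\hat f_n,\theta)\}.\tag{2.1}$$
All our upper bounds also hold with $\limsup$ in place of $\liminf$.

Let $\Sigma=\{x:v(x,\theta_0)=0\}$. Let $\mu$ be surface measure on $\Sigma$ weighted by $p(x\mid\theta_0)/\|\nabla_xv(x,\theta_0)\|$. We assume the following.

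- **A1.** The Fisher information $Z$ at $\theta_0$ is nonsingular. The moments $E_{x\mid\theta}\|\nabla_\theta\log p(x,y\mid\theta')\|^5$ are bounded for $y=\pm1$ and $\theta,\theta'$ near $\theta_0$.
- **A2.** Outside some compact subset of $\mathcal X$, $|v|$ is bounded away from zero, uniformly for $\theta$ near $\theta_0$. The set $\Sigma$ is nonempty, and $\nabla_xv(\cdot,\theta_0)\ne0$ on it.
- **A3.** $\mu\{\omega\in\Sigma:u\cdot g(\omega,\theta_0)=0\}=0$ for every $u\ne0$.

Functions on $\Sigma$ are evaluated at $\theta_0$. A1 implies that the information is continuous near $\theta_0$ and that the model is locally asymptotically normal (van der Vaart, 1998, lemma 7.6 and theorem 7.2). When a kernel uses an estimate $\hat\theta$, we take it to be efficient: $\sqrt n(\hat\theta-\theta_n)\Rightarrow N(0,Z^{-1})$ under every sequence $\theta_n=\theta_0+O(n^{-1/2})$.

Let $V$ be the upper left $r\times r$ block of $Z^{-1}$, and put $\varepsilon=n^{-1/2}$. In the proofs of the theorems, we make a block triangular linear change of parameters so that $Z=I$ and $V=I$. This preserves the classifiers and constants considered below.

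A score $G$ has excess error
$$\int\tanh(|v|/2)\,\mathbf 1\{G\text{ and }v\text{ give different labels}\}\,p(x\mid\theta)\,dx.\tag{2.2}$$
To evaluate it, let $x_\theta(\omega,\rho)$ be the point on the normal to $\Sigma$ at $\omega$ where $v(\cdot,\theta)=\rho$. By A2 and the implicit function theorem, these are smooth coordinates on $\{|v(\cdot,\theta)|<c_0\}$ for small $c_0$ and $\theta$ near $\theta_0$. In these coordinates,
$$p(x\mid\theta)\,dx=\bigl(1+O(|\rho|+\|\theta-\theta_0\|)\bigr)\,d\mu(\omega)\,d\rho.\tag{2.3}$$
The cost of displacing a threshold by $U$ is given by
$$\int\tfrac12|z|\,\mathbf 1\{z(z-U)<0\}\,dz=\tfrac14U^2.\tag{2.4}$$

## 3 The TOP and Fisher Kernels

For symmetric $r\times r$ matrices $\Gamma=(\Gamma_1,\dots,\Gamma_r)$, write $\Gamma_g=\sum_kg_k\Gamma_k$ and $\Gamma(t,t)=(t^\top\Gamma_kt)_{k\le r}$. For a symmetric matrix function $A$ on $\Sigma$, define
$$C_{\tan}(A)=\frac1{16}\min_\Gamma\int\bigl\{(\operatorname{tr}VM)^2+2\operatorname{tr}(VMVM)\bigr\}\,d\mu,\qquad M=A-\Gamma_g.\tag{3.1}$$

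**Theorem 1.** *Under A1–A3, $C(\mathrm{TOP})=C_{\tan}(H)$. Suppose also that $r=p$ and $\theta=(\log\frac\alpha{1-\alpha},\xi_+,\xi_-)$, where $\alpha$ is the class prior and $\xi_\pm$ parameterize the two classes separately. Then*
$$C(\mathrm{FK})=C_{\tan}(H+gs^\top+sg^\top),\qquad s=\nabla_\theta\log p(x\mid\theta_0).$$

**Proof.** In the second setting, let $P_\pm$ be the posteriors and $s_\pm$ the class-conditional scores. The Fisher features and the constant have the same span as $P_\pm$ and $P_\pm s_\pm$. This is also the span of $u/p$ and $\nabla_\theta u/p$, where $p=p(x\mid\theta)$ and $u=p(x,+1\mid\theta)-p(x,-1\mid\theta)$.

Now $u=hv$ with $h=p\tanh(v/2)/v>0$. Up to positive factors, the available scores are therefore
$$\beta v+w\cdot(g+v\tilde s),\qquad \tilde s=\nabla_\theta\log h=s+\Bigl(\frac1{\sinh v}-\frac1v\Bigr)g,\tag{3.2}$$
evaluated at $\hat\theta$. The vector $\tilde s$ has bounded fifth moments and equals $s$ on $\Sigma$. TOP has the same form with $\tilde s=0$. In both cases put $A=H+g\tilde s^\top+\tilde sg^\top$.

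First take deterministic sequences $\theta_n,\hat\theta\to\theta_0$ such that $\Delta=\vartheta_n-\hat\vartheta$ satisfies $\Delta/\varepsilon\to t$. Hats denote evaluation at $\hat\theta$, and $v_n=v(\cdot,\theta_n)$. On the compact set of A2,
$$v_n=\hat v+\hat g\cdot\Delta+\tfrac12\Delta^\top\hat H\Delta+O(\varepsilon^3).\tag{3.3}$$
Let $G_\psi$ be score 3.2 with $\beta=1$ and $w=\Delta+\varepsilon^2\psi$. Outside the compact set, it can disagree with $v_n$ only if $\|\hat g\|+\|\tilde s\|$ is at least of order $1/\varepsilon$. This has probability $O(\varepsilon^5)$. On the compact set, $G_\psi=v_n(1+O(\varepsilon))+O(\varepsilon^2)$, so disagreement requires $v_n=O(\varepsilon^2)$. At $x_{\theta_n}(\omega,\varepsilon^2z)$, uniformly for bounded $z$,
$$\varepsilon^{-2}G_\psi\to z-\tfrac12t^\top At+g\cdot\psi.$$
Equations 2.2 to 2.4 show that $\limsup n^2\mathcal E$ is at most
$$\min_\psi\frac14\int\bigl(\tfrac12t^\top At-g\cdot\psi\bigr)^2d\mu.\tag{3.4}$$

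Conversely, write a nearly optimal score as $\beta G_0+w'\cdot(\hat g+\hat v\tilde s)$, and scale $(\beta\varepsilon^2,w')$ to unit length. Along a subsequence, this vector tends to some $(\beta^*,\psi^*)$. The score then tends to $\beta^*(z-\frac12t^\top At)+g\cdot\psi^*$, which is nonzero almost everywhere by A3. By Fatou's lemma, the limiting cost is infinite if $\beta^*\le0$ and is at least expression 3.4 otherwise. Thus $n^2\mathcal E$ converges to expression 3.4.

The minimizer is $\psi=\frac12\Gamma(t,t)$, where $\Gamma_g$ is the entrywise least-squares regression of $A$ on $g$ in $L^2(\mu)$. For standard normal $t$, we have $E(t^\top Mt)^2=(\operatorname{tr}M)^2+2\operatorname{tr}M^2$, so the mean of expression 3.4 is $C_{\tan}(A)$. Finally, choose $\theta_n$ nearly attaining the supremum in equation 2.1, and apply Skorokhod's representation and bounded convergence. ∎

## 4 The Corrected TOP Kernel

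**4.1 Definition.** An input $x$ is hard to classify only if the true parameter is near the hypersurface $\{\vartheta:v(x,\vartheta)=0\}$. We should therefore linearize near that hypersurface, at a different point for each $x$. The same idea underlies the design point in structural reliability (Hasofer & Lind, 1974). Set
$$\delta=-\frac{v\,Vg}{g^\top Vg},\qquad S=V-\frac{Vgg^\top V}{g^\top Vg}.$$
These are the mean and $n$ times the covariance of $\Delta\sim N(0,V/n)$, conditioned on $v+g\cdot\Delta=0$. Define
$$C^*=\frac18\min_\Gamma\int\operatorname{tr}(SMSM)\,d\mu,\qquad M=H-\Gamma_g.\tag{4.1}$$

When $V=I$, the matrix $S$ is the orthogonal projection $\Pi$ onto $g^\perp$. Then $\Pi H\Pi/\|g\|$ is, up to sign, the second fundamental form of the hypersurface. So $C^*$ measures the curvature that remains after the best quadratic change of parameters common to all inputs. For a minimizing $\Gamma$, put $N=\Pi M\Pi$. The minimum value and the normal equations read
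$$\int\operatorname{tr}N^2\,d\mu=8C^*,\qquad\int g_kN\,d\mu=0\quad(k=1,\dots,r).\tag{4.2}$$

To define the features, compute all these quantities with $\hat\theta$ in place of $\theta_0$, taking the minimizer $\hat\Gamma$ of least norm. Where $|v(x,\hat\theta)|\le n^{-1/4}$, set
$$\tilde v=v-\tfrac12\delta^\top M\delta+\frac{\operatorname{tr}SM}{2n},\qquad\tilde g=g+M\delta.\tag{4.3}$$
Elsewhere set $(\tilde v,\tilde g)=(v,g)$. The *corrected TOP kernel* is the inner product of the feature vectors
$$\hat f^*(x)=(\tilde v,\tilde g_2,\dots,\tilde g_r)/\tilde g_1\in\mathbb R^r.\tag{4.4}$$
For $\hat\theta$ near $\theta_0$, we have $\tilde g_1=1+O(n^{-1/4})$ uniformly. If the construction is undefined, we use TOP.

**4.2 A Theoretical Analysis.** The following is our main result.

**Theorem 2.** *Under A1–A3, every extractor with $r$ features satisfies $C(\hat f)\ge C^*$, and $C(\hat f^*)=C^*$.*

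The lower bound is proved in section 5.

**Proof of the upper bound.** The objective in equation 4.1 is quadratic in $\Gamma$, with coefficients continuous in $\theta$. Since $Sg=0$, adding $g\rho^\top+\rho g^\top$ to $\Gamma_g$ does not change it at any $\theta$. By lemma 3(b) below, these are its only null directions at $\theta_0$. Hence $\hat\Gamma$ converges to a minimizer as $\hat\theta\to\theta_0$.

Take deterministic sequences as in section 3. Use the score $G=\tilde v+\tilde g\cdot w$ with $w=\Delta+\frac12\hat\Gamma(\Delta,\Delta)$. It is a positive multiple of an affine function of $\hat f^*$. Outside the band $|\hat v|\le n^{-1/4}$, it disagrees with $v_n$ with probability $O(\varepsilon^5)$, as before. Inside the band, equation 3.3 gives
$$v_n-G=\tfrac12(\Delta-\delta)^\top M(\Delta-\delta)-\tfrac12\varepsilon^2\operatorname{tr}SM+O(\varepsilon^{5/2}),$$
$$\Delta-\delta=SV^{-1}\Delta+O(|v_n|+\varepsilon^2).$$
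Disagreement implies $|v_n|\le|v_n-G|=O(\varepsilon^2+v_n^2)$, and so $v_n=O(\varepsilon^2)$. At $x_{\theta_n}(\omega,\varepsilon^2z)$,
$$\varepsilon^{-2}G\to z-\tfrac12(t^\top Nt-\operatorname{tr}N).$$
Thus $\limsup n^2\mathcal E\le\frac1{16}\int(t^\top Nt-\operatorname{tr}N)^2d\mu$. For standard normal $t$, the right side has mean $C^*$. We conclude as in theorem 1. ∎

**Corollary 1.** *Under A1–A3, let $M$ be the residual of the least-squares regression of $H$ on $g$. Then $C(\mathrm{TOP})=C^*$ if and only if $MVg=0$ and $\operatorname{tr}VM=0$ on $\Sigma$.*

**Proof.** With $V=I$, we have $(\operatorname{tr}M)^2+2\operatorname{tr}M^2\ge2\operatorname{tr}[(\Pi M\Pi)^2]$, with equality exactly under the two conditions. This proves necessity. If the conditions hold, $N=M$ satisfies the normal equations in 4.2, which proves sufficiency. ∎

## 5 The Lower Bound

Write $\bar t=(1,t)$ for $t\in\mathbb R^r$, and $\ell(\omega,a)=(a,g(\omega))$ for $(\omega,a)\in\Sigma\times\mathbb R$. Convergence in measure is understood on bounded sets, with respect to $\mu$ and Lebesgue measure. We use three lemmas, all under A1–A3. They are proved in the appendix.

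**Lemma 1.** *Let $F_n:\Sigma\times\mathbb R\to\mathbb R^{r+1}\setminus\{0\}$ and $w_n:\mathbb R^r\to\mathbb R^{r+1}$ be measurable, and suppose that $\mathbf 1\{(\ell\cdot\bar t)(F_n\cdot w_n)\le0\}\to0$ in measure. Along a subsequence, there are invertible matrices $A_n$ such that the directions of $A_nF_n$ and $A_n^{-\top}w_n$ converge in measure to those of $\ell$ and $\bar t$.*

The next lemma says that oscillations of the features and of the weights become independent in the limit.

**Lemma 2.** *Let $\phi_n(\omega,a)$ and $\psi_n(t)$ be measurable maps into fixed compact metric spaces, and let $\eta_n\to0$. Along a subsequence, there are measurable maps $\phi(\omega,a,\zeta)$ and $\psi(t,\zeta')$ such that*
$$\int G\bigl(\omega,t,z,\phi_n(\omega,-g\cdot t+\eta_nz),\psi_n(t)\bigr)\to E\int G\bigl(\omega,t,z,\phi(\omega,-g\cdot t,\zeta),\psi(t,\zeta')\bigr)$$
*for every continuous, compactly supported $G$. Here $\zeta,\zeta'$ are independent and uniform on $[0,1]$, and the integrals are with respect to $d\mu\,dt\,dz$.*

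**Lemma 3.** *Let $\phi:\Sigma\times\mathbb R\to\mathbb R^{r+1}$ and $\psi:\mathbb R^r\to\mathbb R^r$ be measurable, and put $U=g\cdot\psi(t)+\phi(\omega,-g\cdot t)\cdot\bar t$.*

*(a) If $U$ is locally square integrable, so is $\psi$. In that case, for $\chi\in C_c^\infty(\mathbb R^r)$ and almost every $\omega$,*
$$\Pi\Bigl(\int U\,\nabla^2\chi\,dt\Bigr)\Pi=\Pi\,\Gamma^\chi_g\,\Pi,\qquad\Gamma^\chi_k=\int\psi_k\nabla^2\chi\,dt.$$

*(b) If $\Pi\Gamma_g\Pi=0$ almost everywhere on $\Sigma$, there is a vector $\rho$ with $\Gamma_u=u\rho^\top+\rho u^\top$ for all $u\in\mathbb R^r$.*

*(c) If $U=0$ almost everywhere, then $\psi(t)=\psi^0+\Psi t+(\rho\cdot t)t$ almost everywhere, for some vectors $\psi^0,\rho$ and some matrix $\Psi$.*

**5.1 Fixed Features.** Put $\theta_t=\theta_0+\varepsilon(t,0)$, and set $\mathcal E=0$ outside the parameter set. Let $\gamma_m$ be the density of $N(m,\sigma^2I)$ for a fixed $\sigma>0$.

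**Proposition 1.** *Assume A1–A3. Along any sequence of sample sizes tending to infinity, let $f_n:\mathcal X\to\mathbb R^r$ be measurable, $K_n\to\infty$, and $m_n\to m$. Then*
$$\liminf\int\min\{K_n,\;n^2\mathcal E(f_n,\theta_t)\}\,\gamma_{m_n}(t)\,dt\ge\sigma^4C^*.$$

**Proof.** We pass to subsequences freely. Assume that the integrals converge to a finite $L$, and write $\gamma=\gamma_m$.

*Step 1: Rescaling.* Put $F_n(\omega,a)=(f_n(x_{\theta_0}(\omega,\varepsilon a)),1)$, extended by a nonzero constant where $|\varepsilon a|\ge c_0$. Choose weights $w_n(t)\in\mathbb R^{r+1}$ that are within $n^{-3}$ of optimal at $\theta_t$ and whose scores vanish only on null sets. Lowering the bias slightly removes ties. A countable $L^1$-dense family of tie-free classifiers then gives a measurable choice.

Let $g'$ be the derivative of $g(x_{\theta_0}(\omega,\rho),\theta_0)$ at $\rho=0$, and put
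$$Q(\omega,t)=\tfrac12t^\top Ht-(g\cdot t)(g'\cdot t).$$
Take any $\eta_n\in[\varepsilon,1]$ with $\kappa_n=\varepsilon/\eta_n\to\kappa$, and substitute $a=-g\cdot t+\eta_nz$. Uniformly for bounded $(t,z)$,
$$v\bigl(x_{\theta_0}(\omega,\varepsilon a),\theta_t\bigr)=\varepsilon\eta_n\bigl(z+\kappa_nQ+O(\varepsilon)\bigr).$$
The change of variables contributes another factor $\varepsilon\eta_n$, and $n^2(\varepsilon\eta_n)^2=\kappa_n^{-2}$. The truncation at $K_n$ is active only on sets of vanishing measure. Equations 2.2 and 2.3 therefore give, for every compact $B$,
$$\limsup\int_B\tfrac12|z+\kappa Q|\,\mathbf 1\{(z+\kappa Q)\,F_n\cdot w_n<0\}\,\gamma(t)\,d\mu\,dt\,dz\le\kappa^2L.\tag{5.1}$$
Changing $F_n$ or $w_n$ on sets of vanishing measure does not affect this inequality.

*Step 2: Normalization.* For $\eta_n=1$ we have $\kappa=0$, and inequality 5.1 yields the hypothesis of lemma 1. We may thus assume that the directions of $F_n$ and $w_n$ converge to those of $\ell$ and $\bar t$.

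Let $\operatorname{pr}(w_0,w')=w'/w_0$ if $w_0>0$, and $\infty$ otherwise. Let $d_n(A)$ be the smallest median of $\|\operatorname{pr}(Aw_n(t))-t\|$ for $t$ uniform in the unit ball. Put
$$d_n=\inf\{d_n(A):\det A=1,\ \|A-I\|\le\tfrac12\},\qquad\eta_n=\max\{\varepsilon,d_n\}.$$
Then $\eta_n\to0$, and we may assume that $\varepsilon/\eta_n\to\kappa\in[0,1]$.

Choose admissible $A_n$ with $d_n(A_n)<2\eta_n$. Any limit of $A_n$ has $\bar t$ as an eigenvector for a set of $t$ of positive measure. It is therefore scalar, and so $A_n\to I$. Replace $(F_n,w_n)$ by $(A_n^{-\top}F_n,A_nw_n)$. After positive rescaling and changes on sets of vanishing measure, we can write
$$F_n=\ell+\eta_n\phi_n,\quad\phi_n\perp\ell,\qquad w_n=(1,\;t+\eta_n\psi_n).$$
Here $\eta_n\psi_n\to0$ in measure, and $\|\psi_n\|\le2$ on at least half of the unit ball. At $a=-g\cdot t+\eta_nz$,
$$F_n\cdot w_n=\eta_n\bigl[z+g\cdot\psi_n+\phi_n\cdot(1,\;t+\eta_n\psi_n)\bigr].\tag{5.2}$$

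*Step 3: Passage to the limit.* Compactify $\mathbb R^{r+1}$ and $\mathbb R^r$ by adding one point at infinity for each direction, and apply lemma 2. Let $\mathcal O$ be the open set of $(\omega,t,\phi,\psi)$ on which one of the following holds:

- Both $\phi$ and $\psi$ are finite.
- Only $\phi$ is infinite, and its direction is not orthogonal to $\bar t$.
- Only $\psi$ is infinite, and its direction is not orthogonal to $g$.

The function $U=g\cdot\psi+\phi\cdot\bar t$ extends continuously to $\mathcal O$, with values $\pm\infty$ in the last two cases.

Consider the open set where $U$ is defined and $(z+U)(z+\kappa Q)<0$. On a compact subset, this inequality survives a small shift of the argument $t$ of $U$. By equation 5.2, the indicator in inequality 5.1 equals one there, except on sets of vanishing measure. Apply lemma 2 to test functions increasing to $\frac12|z+\kappa Q|\gamma$ on this open set, and integrate over $z$ by equation 2.4. We obtain
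$$\frac14E\int\mathbf 1_{\mathcal O}\,(U-\kappa Q)^2\,\gamma\,d\mu\,dt\le\kappa^2L.\tag{5.3}$$

We claim that $\phi$ and $\psi$ are finite almost surely. If $\psi(t,\zeta')$ is infinite, its direction is orthogonal to $g$ only for a null set of $\omega$, by A3. If $\phi(\omega,a,\zeta)$ is infinite, its direction $u$ is orthogonal to $\ell$. Then $u\cdot\bar t\ne0$ for almost every $t$ in the hyperplane $\ell\cdot\bar t=0$. So the event that exactly one of $\phi,\psi$ is infinite lies in $\mathcal O$ up to a null set. By inequality 5.3, this event is null.

Let $P_\phi(\omega,a)$ and $P_\psi(t)$ be the probabilities of being finite. Independence gives $P_\phi(1-P_\psi)=P_\psi(1-P_\phi)=0$, and hence
$$P_\psi(t)=P_\phi(\omega,-g\cdot t)\in\{0,1\}$$
almost everywhere. Using two nonparallel values of $g$ shows that $P_\psi$ is constant. It is not zero, because $\|\psi_n\|\le2$ on half of the ball. This proves the claim, and the indicator in inequality 5.3 can be dropped.

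*Step 4: The limit $\kappa$ is positive.* Suppose that $\kappa=0$. Then $\eta_n=d_n$ for large $n$, and $U=0$ almost surely. Fixing $\zeta$ and using A3, we see that $\psi$ does not depend on $\zeta'$. Since the limit law is deterministic given $t$, we have $\psi_n\to\psi$ in measure. By lemma 3(c), $\psi=\psi^0+\Psi t+(\rho\cdot t)t$. Choose $\beta$ so that
$$J=\begin{pmatrix}\beta&-\rho^\top\\ \psi^0&\Psi+\beta I\end{pmatrix}$$
has trace zero. Then $\operatorname{pr}(e^{-\eta_nJ}w_n)-t=\eta_n(\psi_n-\psi)+o(\eta_n)=o(\eta_n)$ in measure. For large $n$, the matrix $e^{-\eta_nJ}A_n$ is admissible in the definition of $d_n$. Thus $d_n=o(\eta_n)$, a contradiction.

*Step 5: The constant.* Fix $\zeta,\zeta'$ such that $\int(U/\kappa-Q)^2\gamma\,d\mu\,dt\le4L$. For $\chi\in C_c^\infty(\mathbb R^r)$, put $h(\omega,t)=\operatorname{tr}(N\nabla^2\chi)$. Lemma 3(a) and equation 4.2 give $\int Uh\,d\mu\,dt=0$. Since $Ng=0$, integration by parts and equation 4.2 give
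$$\int Qh\,d\mu\,dt=\int\chi\,dt\int\operatorname{tr}(NH)\,d\mu=8C^*\int\chi\,dt.$$
By the Cauchy–Schwarz inequality,
$$\Bigl(8C^*\int\chi\,dt\Bigr)^2\le4L\int\frac{h^2}{\gamma}\,d\mu\,dt.$$
Take $\chi(t)=\gamma(t)\chi_0(t/k)$, where $\chi_0\in C_c^\infty$ equals one near the origin, and let $k\to\infty$. By dominated convergence, the last integral tends to $2\sigma^{-4}\int\operatorname{tr}N^2d\mu=16\sigma^{-4}C^*$. Hence $L\ge\sigma^4C^*$. ∎

**5.2 Features Learned from Data.** We now complete the proof of theorem 2. Local asymptotic normality says that, under $\theta_0$, the log-likelihood ratio of $\theta_t$ is
$$t\cdot\Xi_n-\tfrac12\|t\|^2+o_p(1),\qquad\Xi_n\Rightarrow\Xi\sim N(0,I).$$
Let $\nu$ be the density of $N(0,\tau^2I)$, and put $\sigma^2=\tau^2/(1+\tau^2)$. Then
$$\nu(t)\,e^{t\cdot\Xi-\|t\|^2/2}=c(\Xi)\,\gamma_{\sigma^2\Xi}(t),$$
where $c$ is continuous and $Ec(\Xi)=1$. Define
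$$j(K,k)=\liminf_n\ \inf_{f,\ \|m\|\le k}\int\min\{K,\;n^2\mathcal E(f,\theta_t)\}\,\gamma_m(t)\,dt.$$
We have $\lim_{K\to\infty}j(K,k)\ge\sigma^4C^*$, since otherwise a diagonal sequence would contradict proposition 1.

On $\{\|\Xi_n\|\le k\}$, the amount by which $e^{t\cdot\Xi_n-\|t\|^2/2}$ exceeds the true likelihood ratio is at most $e^{k^2/2}$ and tends to zero in probability. Therefore every extractor satisfies
$$\liminf_n\int E_{\theta_t}\min\{K,\;n^2\mathcal E(\hat f_n,\theta_t)\}\,\nu(t)\,dt\ge j(K,k)\,E\bigl[c(\Xi)\mathbf 1\{\|\Xi\|\le k\}\bigr].$$
The region $\|t\|>K$ contributes at most $K\int_{\|t\|>K}\nu\,dt$, which vanishes as $K\to\infty$. Letting $K$, $k$, and $\tau$ tend to infinity, in this order, gives $C(\hat f)\ge C^*$. ∎

## 6 Examples

**6.1 An Artificial Model.** Let $q\ge2$. An input consists of a real number $x_0$, a point $z\in\mathbb R^q$ with $\|z\|^2=q$, and an angle $\varphi$. Put $c=\sqrt2\cos\varphi$.

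In the negative class, these are independent, with $x_0\sim N(0,1)$ and $z,\varphi$ uniform. In the positive class, $x_0\sim N(1,1)$, and independently $(z,\varphi)$ has density proportional to
$$\exp\Bigl\{\xi\cdot z-\frac\lambda2(\xi\cdot z)^2+\frac\beta2\|\xi\|^2c\Bigr\}.$$
The numbers $\lambda,\beta$ are known. Take $\theta=(\log\frac\alpha{1-\alpha},\xi)$ and $\theta_0=0$, so that $p=r=q+1$.

Here $\Sigma=\{x_0=\frac12\}$, and $\mu$ is uniform with mass $m_0=e^{-1/8}/\sqrt{2\pi}$. Also $g=(1,z)$, $V=\operatorname{diag}(4,2I)$, and the scores are bounded, so A1–A3 hold. The only nonzero block of $H$ is
$$H_{\xi\xi}=\beta cI-\lambda(zz^\top-I)-I.$$
Regression on $g$ removes the last term. On $\Sigma$ we have $s=(0,z/2)$, so for the FK, $\lambda$ is replaced by $\lambda-1$, up to terms linear in $g$.

For $C^*$, note that $(0,z)=g-e_1$ and $Sg=0$. The term in $zz^\top$ therefore acts as a constant matrix, which $\Gamma$ removes. The term in $c$ is orthogonal to all functions of $z$. Finally, $S_{\xi\xi}$ has the eigenvalue $2$ with multiplicity $q-1$ and the simple eigenvalue $4/(q+2)$. This gives table 1.

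Table 1: Exact Constants in the Artificial Model.

| Kernel | $4C/m_0$ |
|---|---|
| FK | $\beta^2q(q+2)+2(1-\lambda)^2q(q-1)$ |
| TOP | $\beta^2q(q+2)+2\lambda^2q(q-1)$ |
| Corrected TOP (optimal) | $2\beta^2\bigl(q-1+4/(q+2)^2\bigr)$ |

For every $\beta\ne0$, both earlier kernels lose a factor of at least $(p+1)/2$. Neither dominates the other as $\lambda$ varies. For $\lambda=\frac12$ and $\beta\to0$, both factors tend to infinity, even with $p=3$. At $\lambda=\frac12$ and $\beta=0$, the corrected kernel has excess error $o_p(n^{-2})$, while the other two have positive constants.

**6.2 Gaussian Mixtures.** We turn to the model family used in the artificial data experiment of Tsuda et al. (2002).

**Proposition 2.** *Let each class be a mixture of two spherical gaussians in $\mathbb R^d$, $d\ge5$, with all parameters free. At almost every parameter for which $\Sigma$ is nonempty, A1–A3 hold with $r=3d+6$, and $0<C^*<C(\mathrm{TOP})$.*

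**Proof.** The logarithms $A_1,\dots,A_4$ of the four weighted components are linear in $T(x)=(1,x,\|x\|^2)$. With $B_j=A_j-A_4$,
$$v=B_1+\log(1+e^{B_2-B_1})-\log(1+e^{B_3}).$$
Let $\vartheta$ consist of the coefficients of $B_1$, $B_2-B_1$, and $B_3$. Put $\pi_+=e^{B_2}/(e^{B_1}+e^{B_2})$ and $\pi_-=e^{B_3}/(1+e^{B_3})$. Then
$$g=(T,\ \pi_+T,\ -\pi_-T),\qquad H=\operatorname{diag}\bigl(0,\ \pi_+(1-\pi_+)TT^\top,\ -\pi_-(1-\pi_-)TT^\top\bigr).$$

We may assume that the four variances are distinct and that the coefficient vectors of $x$ in $B_1,B_2,B_3$ are linearly independent. The scores grow at most quadratically. Gaussians with distinct variances are linearly independent over the polynomials, so $Z$ is nonsingular and A1 holds. Also $|v|\to\infty$ as $\|x\|\to\infty$, locally uniformly in $\theta$. Sard's theorem then gives A2 for almost every $\theta_1$.

We claim that $x_1,\dots,x_d,\pi_+,\pi_-$ are algebraically independent on every open piece of $\Sigma$. The map $B=(B_1,B_2,B_3)$ is a submersion outside the span of the three coefficient vectors. Since $3<d-1$, we can shrink the piece so that $B$ maps it onto an open part of the surface $e^{B_1}+e^{B_2}=1+e^{B_3}$. This surface is nowhere planar, so the $B_j$ are linearly independent modulo constants on the piece.

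A theorem of Ax (1971) states that if analytic functions $B_1,\dots,B_k$ on a connected domain are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(B,e^B)$ has transcendence degree at least $k$ plus the rank of their Jacobian. Here this gives at least $5$. Adjoining $d-3$ coordinates, each of which raises the Jacobian rank, gives at least $d+2$. On $\Sigma$, all these functions are rational in $x,\pi_+,\pi_-$. The claim follows.

For $u\ne0$, the function $u\cdot g$ is a nonzero polynomial in $x,\pi_\pm$. It is analytic and vanishes on no open piece of $\Sigma$, which gives A3.

Next, $\operatorname{tr}VH$ has degree four in $x$, whereas the entries of $\Gamma_g$ have degree at most two. So $\operatorname{tr}VM$ does not vanish identically, and corollary 1 gives $C^*<C(\mathrm{TOP})$.

Finally, choose $e$ with $e\cdot T=\|x\|^2$, and put $u=(-\pi_+e,e,0)$. Then $u\perp g$, and $u^\top Hu=\pi_+(1-\pi_+)\|x\|^4$. By the same degree count, this cannot equal $u^\top\Gamma_gu$. Hence $C^*>0$. ∎

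## 7 Conclusion

Under A1–A3, the best local asymptotic minimax error for extractors of TOP dimension is $C^*/n^2$. The corrected kernel attains it by moving the expansion point toward each input's own hypersurface and adding the mean of the remaining quadratic term. No other use of the training sample can do better with the same number of features.

Like the analysis of Tsuda et al. (2002), ours concerns the best linear classifier and leaves out the cost of learning it. Our assumptions also exclude discrete sequences and misspecified models. Lemma 1 uses the exact dimension $r$, and we do not know the optimal constant for $r+1$ features.

## Appendix: Proofs of the Lemmas

**A.1 Proof of Lemma 1.** Draw $\omega$ from normalized $\mu$ and, independently, $a$ from $N(0,1)$. By A3, $\ell$ lies in any given proper subspace with probability zero. Pass to a subsequence along which, for almost every $(\omega,a,t)$, the signs of $\ell\cdot\bar t$ and $F_n\cdot w_n$ eventually agree.

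*Linear relations.* Almost surely, $r+2$ independent copies of $\ell$ satisfy a relation $\sum c_i\ell_i=0$ that is unique up to scale and has all $c_i\ne0$. By the separation theorem, every sign pattern except $\pm(\operatorname{sign}c_i)$ is realized on them by $\bar t$ or $-\bar t$, for an open set of $t$.

For large $n$, these patterns are also strictly realized on the corresponding vectors $F_{n,i}$. Any $r+1$ of those vectors then admit all sign patterns, so they are linearly independent. The sign pattern of their own relation cannot be realized, so it must be $\pm(\operatorname{sign}c_i)$.

*Normalization.* We use radial isotropic position, as in Forster (2002). Scale $F_n$ to unit length. The independence just proved implies that $\sup_{\|u\|=1}P(u\cdot F_n=0)\to0$. By compactness, for large $n$ there is $\delta_n\in(0,1)$ with $P(|u\cdot F_n|<\delta_n)\le1/(2r+2)$ for all unit $u$.

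If $\det A=1$, then $\|AF_n\|\ge\|A\|^{-r}$. Also $\|AF_n\|\ge\|A\|\,|u\cdot F_n|$ for a leading singular vector $u$. Hence
$$E\log\|AF_n\|\ge\tfrac12\log\|A\|+\log\delta_n,$$
and the left side attains its minimum over $\det A=1$. Transform $F_n$ by a minimizer, transform $w_n$ by its inverse transpose, and rescale. Stationarity gives $EF_nF_n^\top=I/(r+1)$.

Along a subsequence, $(\ell,F_n)\Rightarrow(\ell,F)$. By the portmanteau theorem, the limit has the following properties.

1. $F$ is a unit vector and is not almost surely contained in a proper subspace.
2. Almost surely, $r+2$ independent copies satisfy a nontrivial relation $\sum\lambda_iF_i=0$ with all $\lambda_ic_i\ge0$.
3. For almost every $t$, each limit point $w$ of $w_n(t)/\|w_n(t)\|$ satisfies $(\ell\cdot\bar t)(F\cdot w)\ge0$ almost surely.

*Halfspaces correspond to halfspaces.* Call $w$ generic if $P(F\cdot w=0)=0$. Almost every $w$ is generic. For such a $w$, put $Y=\operatorname{sign}(F\cdot w)\,\ell$. If zero were in the convex hull of $r+2$ copies of $Y$, then $(\operatorname{sign}F_i\cdot w)=\pm(\operatorname{sign}c_i)$, contrary to property 2.

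By Carathéodory's theorem, zero is thus almost surely outside the convex hull of an infinite sample of $Y$. Such a sample is dense in the support of $Y$. Separation gives a vector $u(w)\ne0$ with
$$\operatorname{sign}(F\cdot w)=\operatorname{sign}(\ell\cdot u(w))\quad\text{almost surely}.\tag{A.1}$$
Fix a countable dense set $\mathcal D$ of generic vectors. Signs against $\mathcal D$ determine a unit vector, so $F=F(a,g)$ is a function of $\ell$.

*Behavior in $a$.* For almost every $g$, after removing a null set of $a$, equation A.1 shows that $F(a,g)\cdot w$ changes sign at most once for each $w\in\mathcal D$. By density, no $w$ gives the strict signs $+,-,+$ at three increasing values of $a$. This has three consequences:

- The values of $F(\cdot,g)$ span at most two dimensions.
- They have limits $F_\pm(g)$ as $a\to\pm\infty$.
- Unless $F_+=-F_-$, they lie in the cone generated by $F_\pm$, by separation.

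Let $W(g)=\{w:F_+\cdot w>0>F_-\cdot w\}$. A vector $w\in\mathcal D$ orthogonal to neither limit belongs to $W(g)$ exactly when the first coordinate of $u(w)$ is positive. Open convex sets that agree on a dense set are equal, so $W(g)=W$ does not depend on $g$.

If $W$ were empty, then $F_+=F_-$ and $F$ would not depend on $a$. Property 3 would give a unit vector almost surely orthogonal to $F$, contrary to property 1. If $W$ were a wedge with two distinct faces, then $F$ would lie in the plane spanned by their normals. This again contradicts property 1, since $r+1\ge3$.

So $W$ is a halfspace, and after a rotation, $F_\pm=\pm(1,0,\dots,0)$. Write $F=(F_0,F')$. The essential span $E(g)\subset\mathbb R^r$ of $F'(\cdot,g)$ has dimension at most one.

*Identification of $F$.* For almost every $y\in\mathbb R^r$, the vector $(1,y)$ is generic. The limits $F_\pm$ allow us to scale $u(1,y)$ positively to the form $(1,\tau(y))$. Then, for almost every $(g,y)$,
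$$g\cdot\tau(y)=\int\bigl(\mathbf 1\{F_0+F'\cdot y>0\}-\mathbf 1\{a>0\}\bigr)\,da.$$
The right side is measurable, locally bounded in $y$, and invariant under translations orthogonal to $E(g)$. Using $r$ linearly independent values of $g$, we see that $\tau$ is locally essentially bounded.

Let $\mathcal M$ be the linear space of matrices $-\int\nabla\chi\,\tau^\top dy$ with $\chi\in C_c^\infty$. The invariance gives $\mathcal Mg\subset E(g)$. If $\mathcal Mg=0$, then $g\cdot\tau$ is constant. In that case the sign of $F_0+F'\cdot y$ does not depend on $y$, so $F'(\cdot,g)=0$ almost everywhere. Hence $\mathcal Mg=E(g)$ for almost every $g$.

By property 1, we can choose $r$ of these spaces that are linearly independent lines. Some $M\in\mathcal M$ is nonzero at each of the corresponding $g$, and this $M$ is invertible. For every $M'\in\mathcal M$, almost every $g$ is an eigenvector of $M^{-1}M'$. By A3, this matrix is scalar.

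Thus $\tilde\tau=M^{-\top}\tau$ satisfies $\partial_j\tilde\tau_i=\varsigma\,\delta_{ij}$ for a nonzero distribution $\varsigma$. For $i\ne j$, we have $\partial_j\varsigma=\partial_i\partial_j\tilde\tau_i=0$. So $\varsigma$ is constant and $\tau$ is an invertible affine map.

Write $(1,\tau(y))=A(1,y)$ with $A$ invertible. Equation A.1 shows that $F$ is a positive multiple of $A^\top\ell$. Since the limit is a continuous function of $\ell$, the direction of $A^{-\top}F_n$ converges in measure to that of $\ell$.

After this transformation, property 3 reads $(\ell\cdot\bar t)(\ell\cdot w)\ge0$. As functions of $a$, the second factor must be a nonnegative multiple of the first. By A3, $w$ is then a positive multiple of $\bar t$. ∎

**A.2 Proof of Lemma 2.** The argument is an elementary form of velocity averaging (Golse, Lions, Perthame, & Sentis, 1988).

Give $a$ and $t$ standard normal distributions, and let $\gamma_0$ denote the density of $t$. Take weak limits of the laws of $(\omega,a,\phi_n)$ and $(t,\psi_n)$, and represent their conditional laws by $\phi$ and $\psi$.

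By the Stone–Weierstrass theorem, it suffices to treat $G=G_1(\omega,\phi)G_2(t,\psi)G_3(z)\gamma_0(t)$. The bounded functions $\alpha_n=G_1(\omega,\phi_n)$ and $\beta_n=G_2(t,\psi_n)$ have weak-star limits $\alpha=E_\zeta G_1$ and $\beta=E_{\zeta'}G_2$. For fixed $z$, we must show that
$$\int\alpha_n(\omega,-g\cdot t+\eta_nz)\,\beta_n(t)\,\gamma_0\,d\mu\,dt\to\int\alpha(\omega,-g\cdot t)\,\beta(t)\,\gamma_0\,d\mu\,dt.$$
With $\beta$ in place of $\beta_n$, this follows from weak-star convergence and continuity of translations in $L^1$. The difference is at most a constant times $\int\|P_\omega(\beta_n-\beta)\|\,d\mu$, where $P_\omega$ is the orthogonal projection in $L^2(\gamma_0)$ onto functions of $g\cdot t$.

The operator $\bar P=\int P_\omega\,d\mu$ preserves the finite-dimensional space of Hermite polynomials of each degree $k$. On that space, $P_\omega$ projects onto the $k$th Hermite polynomial of $g\cdot t/\|g\|$. The squared Hilbert–Schmidt norm of $\bar P$ there is therefore
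$$\iint\cos^{2k}\angle\bigl(g(\omega),g(\omega')\bigr)\,d\mu(\omega)\,d\mu(\omega'),$$
which tends to zero by A3. So $\bar P$ is compact, and
$$\int\|P_\omega(\beta_n-\beta)\|^2d\mu=\langle\beta_n-\beta,\;\bar P(\beta_n-\beta)\rangle\to0.\qquad∎$$

**A.3 Proof of Lemma 3.** (a) Put $A_\omega(t)=\phi(\omega,-g\cdot t)\cdot\bar t$. This function is affine on each hyperplane orthogonal to $g$.

Choose $\omega_0,\dots,\omega_r$ such that each $U(\omega_i,\cdot)$ is locally square integrable and any $r$ of the vectors $g^i=g(\omega_i)$ are independent. Then $\sum c_ig^i=0$ with all $c_i\ne0$. Hence $Y=\sum c_iA_{\omega_i}=\sum c_iU(\omega_i,\cdot)$ is locally square integrable.

Slice a bounded cylinder with axis $g^0$ into discs. For $i\ge1$ and $t$ uniform on a disc, $g^i\cdot t$ has a uniformly bounded density supported in a fixed interval. So a single constant bounds $|A_{\omega_1}|,\dots,|A_{\omega_r}|$ on at least half of every disc. The supremum of an affine function on a disc is at most a constant times its $L^2$ norm on any subset of half the volume. Therefore
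$$\sup_{\rm disc}|A_{\omega_0}|^2\le\text{const}\cdot\Bigl(1+\int_{\rm disc}Y^2\Bigr).$$
Integrating over the discs shows that $A_{\omega_0}$ is locally square integrable. The same holds for every $A_{\omega_i}$, hence for $\psi$, and hence for almost every $A_\omega$.

For $u,u'\perp g$, integration by parts within hyperplanes gives $\int A_\omega\,\partial_u\partial_{u'}\chi\,dt=0$. This is the asserted identity.

(b) For almost every $g$, the form $t^\top\Gamma_gt$ vanishes on $g^\perp$, so it equals $2(g\cdot t)(\rho_g\cdot t)$ for some $\rho_g$. Choose a basis $g^1,\dots,g^r$ of such vectors, and use the coordinates $y_i=g^i\cdot t$. By A3, almost every $g$ equals $\sum c_ig^i$ with all $c_i\ne0$. By linearity,
$$\sum_ic_iy_i\,(\rho_{g^i}\cdot t)=\Bigl(\sum_ic_iy_i\Bigr)(\rho_g\cdot t).$$
Comparing the coefficients of $y_i^2$ shows that $\rho_g$ is the same for all these $g$. They span $\mathbb R^r$, and the claim follows.

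(c) By (a) and (b), there are distributions $\rho_j$ such that $\partial_i\partial_j\psi_k=\delta_{ik}\rho_j+\delta_{jk}\rho_i$. For $i\ne j$, equality of mixed derivatives gives
$$\partial_j\rho_j=\partial_i\partial_j^2\psi_i=0,\qquad\partial_i\rho_j=\partial_j\partial_i^2\psi_i=2\,\partial_j\rho_i.$$
Exchanging $i$ and $j$ in the second identity shows that $\partial_i\rho_j=0$. So $\rho$ is constant, and $\psi-(\rho\cdot t)t$ is affine. ∎
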